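# Simplicity Bias in Neural Networks of Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Morwani, Batra, Jain and Netrapalli (2023) proved that an infinitely wide network with one hidden layer, if its training converges, uses a single linear feature and ignores any number of other predictive features. They asked for a corresponding result on deeper networks.

We prove such a result for finite networks of any depth, with no convergence assumption. We attach to each complex feature a *price*, which depends only on the data, and consider features of price below 1. (i) For any Lipschitz network with a fully connected first layer, including deep ReLU networks, noisy gradient flow with weight decay removes the weights on these features in polynomial time, provided the features are sufficiently numerous. This happens even if the network initially classifies well using only those features. (ii) For Gaussian features the result holds at every width and dimension, with a time bound that involves no smoothness or Lipschitz constant, and the threshold 1 is sharp. (iii) For analytic networks, noiseless gradient flow from almost every initialization converges to a model whose weights are exactly zero on all but a bounded number of the complex features.

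## 1 Introduction

When several features predict the label, neural networks often use only the simplest one. This *simplicity bias* (SB) is a standard explanation for their failures under distribution shift (Shah et al., 2020). Morwani et al. (2023) made it precise as follows.

**Definition 1.1 (LD-SB).** A model $f$ has *low-dimensional simplicity bias* if, for some projection $P$ of small rank,

- $f(Px+P_\perp x')\approx f(x)$ for inputs $x,x'$ from the data distribution, and
- the label can nevertheless be predicted accurately from $P_\perp x$.

We measure the first condition in expectation over independent $x,x'$.

Morwani et al. establish LD-SB for one hidden layer in the *independent features model* (IFM). They compute the maximum-margin network and then apply a theorem of Chizat and Bach (2020), which identifies it with the limit of training. That theorem needs infinite width, infinite time and unverified convergence hypotheses. For deep homogeneous networks, the general theory only gives KKT points of the margin problem (Lyu and Li, 2020), and these need not even be locally optimal (Vardi et al., 2022).

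**Contributions.** We prove LD-SB without determining the limit of training. The weights on a simple feature can imitate the effect of a complex feature on the first layer. If the imitation costs less under weight decay, then using the complex feature is unstable, whatever the later layers compute. This gives the following results.

- Theorem 4.2, our main result, proves that noisy training of any Lipschitz architecture discards the complex features in polynomial time. It covers non-Gaussian features such as slabs, which may jointly have margin of order $\sqrt d$.
- Theorem 4.3 gives an explicit bound for Gaussian features at every width. Proposition 4.4 shows that its threshold cannot be improved.
- Theorem 4.5 proves exact LD-SB for noiseless gradient flow on analytic networks.
- Corollary 5.1 shows that randomly initialized ReLU networks of any depth both reach small loss and have LD-SB.

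**Why does depth not matter?** The proofs differentiate the objective only with respect to the first layer. They bound the probability that the network uses the complex features by the rate at which training dissipates free energy. The total dissipation is bounded in terms of the initialization, so the later layers never have to be tracked.

**Paper organization.** Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the theorems, Section 5 applies them to ReLU networks, and Section 6 lists their limitations. Appendix A contains the proofs.

## 2 Related Work

**Simplicity bias.** Shah et al. (2020), Lyu et al. (2021), Morwani et al. (2023) and Tsoy and Konstantinov (2024) prove forms of SB for one hidden layer. LaBonte and Muthukumar (2026) prove that SGD prioritizes a shortcut in an XOR model. Pezeshki et al. (2021) and Lim et al. (2026) study shortcuts through the neural tangent kernel. We know of no earlier theorem showing that training discards predictive features for general deep architectures.

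**Removal of irrelevant inputs.** Mousavi-Hosseini et al. (2023) showed that strong weight decay removes irrelevant Gaussian inputs from two-layer networks. The closest work to ours is Tsikouras et al. (2025). They observed that Stein's lemma relates the gradient in the weights of a Gaussian input to the Hessian in the bias. They deduced that, for any smooth architecture, these weights vanish at second-order stationary points, which perturbed gradient descent approximates efficiently.

Identity (3) below extends their observation. Their discarded inputs are Gaussian and independent of the label, and their bounds depend on a Hessian Lipschitz constant. Our discarded inputs may determine the label and need not be Gaussian, and our networks need not be differentiable.

**Langevin dynamics.** Our proofs use several known ideas. Zhang et al. (2017) bound hitting times without mixing, by means of vector fields. Balasubramanian et al. (2022) use time-averaged Fisher information as a measure of stationarity. Tsipory et al. (2026) control deep networks by comparison with the Gibbs measure, as we do in Lemma A.2. Splitting off a smooth part of a distribution, as in Lemma A.3, is a device from limit theorems in total variation (Bally and Caramellino, 2016).

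## 3 Preliminaries

### 3.1 Basic notions

**Networks and loss.** An input is $x=(s,z)$. The bounded vector $s\in\mathbb R^k$ holds the simple features, and its last coordinate is the constant 1. The vector $z\in\mathbb R^d$ holds the complex features. The label $y$ takes finitely many values. A network is

$$f_\theta(x)=g_\psi(Us+Vz),\qquad \theta=(U,V,\psi)\in\mathbb R^p,$$

with $U\in\mathbb R^{m\times k}$ and $V\in\mathbb R^{m\times d}$. The *head* $g_\psi$ contains the first activation and all later layers.

Let $\Lambda(h,\psi,y)\ge0$ be the loss of the output $g_\psi(h)$ on the label $y$. We always assume that $\Lambda$ is Lipschitz on balls, with a constant that grows at most polynomially in the radius. For $\lambda>0$, set

$$L(\theta)=\mathbb E\,\Lambda(Us+Vz,\psi,y),\qquad F(\theta)=L(\theta)+\tfrac\lambda2\|\theta\|^2 .$$

**Notation.** Matrix norms are Frobenius norms unless stated otherwise. The columns of $V$ are $v_1,\dots,v_d$, and $Q=VV^\top$.

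### 3.2 Training dynamics

All parameters are trained together by noisy gradient flow at temperature $\tau>0$:

$$d\theta_t=-\nabla F(\theta_t)\,dt+\sqrt{2\tau}\,dB_t. \tag{1}$$

Let $\nu\propto e^{-F/\tau}d\theta$ be the Gibbs probability measure, and let $\mathcal E(\varphi)=\tau\int\|\nabla\varphi\|^2d\nu$ for $\varphi\in H^1(\nu)$.

We use the following standard facts (Fukushima et al., 2011; Bakry et al., 2014). The gradient of $F$ exists almost everywhere and is locally bounded. Equation (1) has a unique weak solution, which does not explode, spends no time in null sets, and is reversible for $\nu$. The space $C_c^\infty$ is dense in $H^1(\nu)$. If $\theta_t$ has law $\mu_t=\varphi_t^2\nu$, then

$$\int_0^\infty\mathcal E(\varphi_t)\,dt\le\tfrac14\,\mathrm{KL}(\mu_0\|\nu). \tag{2}$$

## 4 Characterization of SB in deep neural networks

### 4.1 Dataset

We work in the IFM: given $y$, the variables $s,z_1,\dots,z_d$ are independent. We assume that the complex features carry no linear signal, meaning $\mathbb E[z_j\mid y]=0$. Write $\sigma_{j,y}^2=\mathbb E[z_j^2\mid y]$.

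**Definition 4.1.** The *price* of $z_j$ is

$$c_j=\min\{\operatorname{tr}M:\ M\succeq0,\ s^\top Ms=\sigma_{j,y}^2\text{ almost surely}\},$$

with $c_j=\infty$ if there is no such $M$.

If $a\sim\mathcal N(0,M)$, then $a^\top s$ has the same class-conditional mean and variance as $z_j$. Putting the weight $v_j$ on this imitation costs $\operatorname{tr}M\,\|v_j\|^2$ on average, in place of $\|v_j\|^2$. There are three basic examples.

- **A linear shortcut.** Let $y=\pm1$ and $s=(\gamma y,1)$. Minimizing over the one free entry of $M$ gives
$$c_j=\frac{(\sigma_{j,+}-\sigma_{j,-})^2}{4\min(1,\gamma^2)}+\frac{(\sigma_{j,+}+\sigma_{j,-})^2}{4\max(1,\gamma^2)} .$$
Under the condition $\gamma\ge1$ of Morwani et al., every centered feature with a density on $[-1,1]$ has price below 1.
- **Many classes.** If $s=(\gamma e_y,1)$, with $e_y$ a standard basis vector, then $c_j\le\gamma^{-2}\sum_y\sigma_{j,y}^2$.
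- **Matched variances.** If $\sigma_{j,y}=\sigma$ for all $y$, then $c_j\le\sigma^2$ for every law of $s$. Here the constant coordinate alone provides the imitation.

Our running example is the *slab dataset*. It has $s=(\gamma y,1)$, with $z_j$ uniform on $\{|z|\le\frac13\}$ when $y=-1$ and on $\{\frac23\le|z|\le1\}$ when $y=1$. Each $z_j$ determines the label, and the classes are at distance $\sqrt d/3$ in $z$. The price is below 1 for all $\gamma\ge0.4$.

### 4.2 Main result

Fix an initial point $\theta_0$ and put $R=1+\sqrt{2(F(\theta_0)+1)/\lambda}$. We use one number $N\ge2$ to bound every parameter other than $d$.

**(A1) Data.** We have $\|s\|\le N$ and $|z_j|\le N$, and $\sigma_{j,y}=\sigma_y$ does not depend on $j$. Each conditional law of $z_j$ dominates $1/N$ times Lebesgue measure on some interval of length $1/N$.

**(A2) Network.** We have $m,k,\dim\psi,R\le N$ and $1/N\le\lambda\le1$. On $\{\|\psi\|\le R\}$, the loss $\Lambda$ is $N$-Lipschitz in $h$ and $N(1+\|h\|)$-Lipschitz in $\psi$.

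**(A3) Initialization.** We have $V_0V_0^\top\succeq I/N$, and every column of $V_0$ has norm at most $d^{-1/3}$.

Every fully connected or residual ReLU network with cross-entropy loss satisfies (A2) for some $N$. The usual initialization, with independent $\mathcal N(0,1/d)$ entries in $V_0$, satisfies (A3) with high probability for large $d$.

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. Assume (A1)–(A3), and suppose some $M\succeq0$ satisfies*

$$\operatorname{tr}M\le1-1/N,\qquad \mathbb E\,|s^\top Ms-\sigma_y^2|\le N^{-C}.$$

*Let $d\ge N^C$, $\tau=d^{-1.1}$ and $d^{1.2}\le T\le\exp(d^{1/4})$. Run (1) from $\theta_0$ and choose $t$ uniformly in $[0,T]$. Then, with probability at least $1-1/N$,*

$$\|V_t\|\le1/N\qquad\text{and}\qquad F(\theta_t)\le F(\theta_0)+1/N .$$

If the price is below 1, the hypothesis on $M$ holds for all large $N$. The tolerance $N^{-C}$ also admits shortcuts that have a small spread or are wrong on a small fraction of the data.

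For the projection $P$ onto $s$,

$$\mathbb E\,\|f_\theta(Px+P_\perp x')-f_\theta(x)\|\le2\max_y\sigma_y\cdot\operatorname{Lip}(g_\psi)\,\|V\|.$$

The theorem keeps $\|\psi_t\|\le R$, and $R$ does not depend on $N$. So for a Lipschitz head, enlarging $N$ makes the right side arbitrarily small. On the slab dataset $P_\perp x$ determines the label, and we obtain LD-SB.

The theorem also holds, with failure probability $2/N$, when (1) uses the empirical loss on $n\ge Td^3$ independent samples. This is proved at the end of Appendix A.2.

**Idea of the proof.** Let $M_j$ attain the price $c_j$, and define $\Gamma_VZ=\sum_jv_jv_j^\top ZM_j$ for $Z\in\mathbb R^{m\times k}$. For Gaussian features and smooth $\Lambda$,

$$\langle V,\nabla_VF\rangle=\operatorname{div}_U(\Gamma_V\nabla_UF)+\lambda\sum_j(1-c_j)\|v_j\|^2. \tag{3}$$

The divergence is a sum of second directional derivatives in $U$. So wherever $V\ne0$, either the gradient shrinks $V$ or $F$ has negative curvature in $U$. We convert this alternative into a Hardy inequality for $\nu$, whose statement involves no second derivatives.

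For slab features, (3) holds approximately as long as no single column of $V$ has large leverage. To leading order, the gradient multiplies all columns by the same matrix, which leaves their leverages unchanged. The noise lowers large leverages and outweighs the remaining error.

### 4.3 Gaussian features

For Gaussian features, none of (A1)–(A3) is needed.

**Theorem 4.3.** *Suppose each $z_j$ is Gaussian given $y$, and $c_j\le1-\kappa$ for all $j$, where $\kappa>0$. For every head, every $m,d,\lambda,\tau,T,\varepsilon>0$ and every initial law $\mu_0$,*

$$\frac1T\int_0^T\Pr(\|V_t\|\ge\varepsilon)\,dt\le\frac1{\kappa\lambda}\left(\frac{2\tau md}{\varepsilon^2}+\frac{\mathrm{KL}(\mu_0\|\nu)}T\right).$$

*If the coordinates of $\theta_0$ are independent centered Gaussians of variance at least $\tau/\lambda$, then $\mathrm{KL}(\mu_0\|\nu)\le\mathbb EF(\theta_0)/\tau$.*

For such an initialization, the failure probability is at most $\delta$ when

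$$\tau=\frac{\delta\kappa\lambda\varepsilon^2}{4md},\qquad T\ge\frac{8md\,\mathbb EF(\theta_0)}{(\delta\kappa\lambda\varepsilon)^2}.$$

The head enters only through the initial value of the objective.

No theorem covering all architectures can have a higher threshold.

**Proposition 4.4.** *Let $y=\pm1$ and $z\mid y\sim\mathcal N(0,\sigma_y^2I_d)$, with $\sigma_+\ne\sigma_-$ and price $c\in(1,\infty]$. For all large $d$, there are a Lipschitz head and $\lambda>0$ such that, under the logistic loss, every minimizer of $F$ has $V\ne0$.*

In that case $\nu(\|V\|\ge\varepsilon)\to1$ as $\tau\to0$, for some $\varepsilon>0$. Taking $\mu_0=\nu$ shows that the bound of Theorem 4.3 fails for every $\kappa>0$.

### 4.4 Noiseless regime

For analytic networks we can remove the noise. The next result allows discrete features, different variances for different features, and any width.

**Theorem 4.5.** *Suppose $\Lambda$ is real analytic, $|z_j|\le z_{\max}$, and $c_j\le1-\kappa$ for all $j$. For almost every $\theta_0$, the flow $\dot\theta=-\nabla F(\theta)$ converges, and its limit has at most*

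$$\frac{5F(\theta_0)K^2z_{\max}^6}{\kappa^2\lambda^3}$$

*nonzero columns $v_j$. Here $K$ bounds the operator norm of $\nabla_h^3\Lambda$ on $\{\|\psi\|^2\le2F(\theta_0)/\lambda\}$.*

This applies to tanh, softplus and GELU networks of any depth. For fixed $F(\theta_0)$, the bound does not depend on $d$. The first condition of Definition 1.1 then holds with equality for all $x,x'$, where $P$ retains $s$ and the surviving coordinates.

## 5 Consequences for ReLU networks

**Training from random initialization.** An arbitrary head need not fit the data, so Theorem 4.2 only says that training does not worsen the objective. For ReLU networks we can also prove that the loss becomes small.

Let $\phi$ be the ReLU, let $s=(x_1,1)$ and $U=(u,b)$, and consider the network of depth $D\ge2$ and width $m$

$$f_\theta(x)=\sqrt m\,w^\top\phi\big(W_{D-1}\cdots\phi(W_2\,\phi(b+ux_1+Vz))\big).$$

Initialize all entries as independent centered Gaussians. Use variance $2/m$ for $b$ and the $W_l$, variance $1/m$ for $w$, and variance $1/(m^2d)$ for both $u$ and $V$.

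**Corollary 5.1.** *Fix $D$ and $\varepsilon>0$. Suppose (A1) holds with a fixed constant, the price is at most a fixed $c<1$, and $yx_1\ge\gamma$ for a fixed $\gamma>0$. Let $m$ be sufficiently large, $\lambda\le m^{-2}$ and $d\ge\lambda^{-C'D}$, where $C'$ is an absolute constant. Train with the logistic loss, with $\tau,T,t$ as in Theorem 4.2. With probability at least $1-\varepsilon$,*

$$L(\theta_t)\le\varepsilon\qquad\text{and}\qquad\mathbb E\,|f_{\theta_t}(Px+P_\perp x')-f_{\theta_t}(x)|\le\varepsilon .$$

**A shortcut overwrites features already in use.** On the slab dataset, give $V_0$ independent $\mathcal N(0,1/d)$ entries. As $m,d\to\infty$, the average $\frac1m\sum_i\phi((V_0z)_i)$ concentrates at $\sigma_y/\sqrt{2\pi}$. Since $\sigma_+\ne\sigma_-$, suitable output weights and an output bias give a network of arbitrarily small loss with $U=0$. Start training there, with $\lambda$ small enough that $F(\theta_0)$ is also small, and with $d$ large.

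By Lemma A.2, the loss remains small for every $\gamma$. If $\gamma=0$, the network must therefore keep using the slabs. If $\gamma\ge0.4$, Theorem 4.2 shows that it abandons them for the shortcut.

## 6 Discussion

For the data and dynamics studied here, simplicity bias is decided at the first layer by a quantity that does not involve the architecture. This answers the question of Morwani et al. about depth in a setting that differs from theirs in several ways.

- We use weight decay. For nonsmooth networks we also use noise, and the conclusion holds at a random training time.
- The complex features are centered in each class. If their variances differ between classes, the shortcut must encode these variances as in Definition 4.1. Morwani et al. need neither condition for one hidden layer. Proposition 4.4 shows that the second cannot be dropped for general architectures.
- Theorem 4.2 needs $d$ polynomially larger than the size and Lipschitz constant of the head, and the Lipschitz constant can be exponential in depth. Theorem 4.3 has no such requirement.

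We do not settle the case of deep ReLU networks trained with neither noise nor weight decay.

## A Proofs

### A.1 A Hardy inequality

Fix matrices $M_j\succeq0$ of trace at most 1. The operator $\Gamma_VZ=\sum_jv_jv_j^\top ZM_j$ is self-adjoint, and $0\preceq\Gamma_V\preceq\|V\|^2I$.

**Lemma A.1.** *Let $\mathcal G$ be a Borel set of matrices $V$. For $V\in\mathcal G$, let $Z(\theta)\in\mathbb R^{m\times k}$ be measurable and $C^1$ in $U$, with $\operatorname{div}_U\Gamma_VZ$ bounded on bounded sets. Suppose that, almost everywhere,*

- *if $V\in\mathcal G$, then $\|Z-\nabla_UF\|\le e_1$ and $\langle V,\nabla_VF\rangle\ge\operatorname{div}_U\Gamma_VZ+\kappa\lambda\|V\|^2-e_2\|V\|$;*
- *if $V\notin\mathcal G$, then $\langle V,\nabla_VF\rangle\ge\kappa\lambda\|V\|^2-e_3\|V\|$.*

*Then, for every $\varepsilon>0$, every probability measure $\mu=\varphi^2\nu$ with $\varphi\in H^1(\nu)$ satisfies*

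$$\frac{\kappa\lambda}2\,\mu(\|V\|\ge\varepsilon)\le\frac{\tau md}{\varepsilon^2}+2\mathcal E(\varphi)+\frac{e_1^2}{2\tau}+\frac{e_2+e_3\,\mu(V\notin\mathcal G)}\varepsilon. \tag{4}$$

*Proof.* By density we may assume $\varphi\in C_c^\infty$. For a vector field $X$, integration by parts gives

$$\int\langle X,\nabla F\rangle\,d\mu=\tau\int\big(\varphi^2\operatorname{div}X+2\varphi\langle X,\nabla\varphi\rangle\big)\,d\nu .$$

Put $r^2=\varepsilon^2+\|V\|^2$. First take $X=V/r^2$ in the $V$ coordinates. Then $\operatorname{div}X=md/r^2-2\|X\|^2$ and $2\varphi\langle X,\nabla\varphi\rangle\le\varphi^2\|X\|^2+\|\nabla_V\varphi\|^2$. Hence

$$\int\frac{\langle V,\nabla_VF\rangle}{r^2}\,d\mu\le\frac{\tau md}{\varepsilon^2}+\tau\int\|\nabla_V\varphi\|^2d\nu. \tag{5}$$

Next let $\Gamma=\mathbf 1_{\mathcal G}(V)\,\Gamma_V/r^2$, so that $0\preceq\Gamma\preceq I$. Take $X=\Gamma Z$ in the $U$ coordinates. We integrate by parts only in $U$, on which $\Gamma$ does not depend. With $Y=\varphi(\nabla_UF-Z)-2\tau\nabla_U\varphi$, completing the square gives

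$$\begin{aligned}\int\operatorname{div}_U\Gamma Z\,d\mu&=\frac1\tau\int\langle\Gamma\varphi Z,\ \varphi Z+Y\rangle\,d\nu\ \ge\ -\frac1{4\tau}\int\langle\Gamma Y,Y\rangle\,d\nu\\&\ge-\frac{e_1^2}{2\tau}-2\tau\int\|\nabla_U\varphi\|^2d\nu.\end{aligned} \tag{6}$$

Divide the assumed lower bounds on $\langle V,\nabla_VF\rangle$ by $r^2$, integrate against $\mu$, and apply (5) and (6). Finally, use $\|V\|/r^2\le1/\varepsilon$ and $\|V\|^2/r^2\ge\frac12\mathbf 1\{\|V\|\ge\varepsilon\}$. ∎

### A.2 Main result

We prove Theorem 4.2. We show that the objective does not rise, that (3) holds approximately when all leverages are small, and that the leverages stay small. We then apply Lemma A.1.

In this subsection, $a\lesssim b$ and $a=O(b)$ mean $|a|\le N^{C_0}b$, for an absolute constant $C_0$ that does not depend on $C$. Since $d\ge N^C$, any fixed positive power of $d$ dominates such factors once $C$ is large. Put $\varepsilon=\kappa=1/N$ and $F_0=F(\theta_0)$. Note that $p\lesssim d$ and $F_0\lesssim1$.

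**Truncation.** Inside $\Lambda$, replace $\psi$ by its projection onto the ball of radius $R$. This does not change the process until $\|\theta_t\|$ reaches $R$, which Lemma A.2 rules out with high probability. Now $\Lambda$ is $N$-Lipschitz in $h$ everywhere. For every matrix $H$ we have $\mathbb E\|Hz\|\le N\|H\|$. Therefore

$$\|\nabla_VL\|\le N^2\ \text{ on }\mathbb R^p,\qquad\|\nabla F\|\lesssim1\ \text{ on }\{\|\theta\|\le R\}. \tag{7}$$

Set $\nabla_h\Lambda=0$ where it does not exist. Since $s\ne0$, the linear map $\theta\mapsto(Us+Vz,\psi)$ is onto. By Rademacher's and Fubini's theorems, for almost every $\theta$ we may differentiate $L$ under the expectation.

**Smoothing the initial point.** Let $\delta=d^{-5}$, and let $\mu_0$ be $\mathcal N(\theta_0,2\tau\delta I)$ conditioned on $\|\theta-\theta_0\|\le1/d$. Its density is at most $d^{4p}$.

Compare (1) with $\theta_0+\sqrt{2\tau}B_t$ on $[0,\delta]$, stopping both at distance 1 from $\theta_0$. By Girsanov's theorem and (7), their relative entropy is $O(\delta/\tau)$. The second process stays within $1/d$ of $\theta_0$ with probability at least $1-d^{-2}$. By Pinsker's inequality there is a coupling in which, with probability at least $1-2/d$, the first process also stays there and $\theta_\delta$ equals a sample from $\mu_0$.

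The time shift $\delta$ is negligible, so from now on we start (1) from $\mu_0$.

**Lemma A.2.** *We have $\mathrm{KL}(\mu_0\|\nu)\lesssim d^{1.1}$. With probability at least $1-1/d$, all $t\le T$ satisfy $F(\theta_t)\le F_0+\varepsilon$, and hence $\|\theta_t\|\le R-1$. Neither (A3) nor the hypothesis on $M$ is needed.*

*Proof.* On the support of $\mu_0$ we have $F\le F_0+\varepsilon/4$. Thus

$$\mu_0\le d^{4p}\,e^{(F_0+\varepsilon/4-F)/\tau}\,d\theta .$$

Since $\int e^{-F/\tau}d\theta\le(2\pi\tau/\lambda)^{p/2}\le1$, the entropy bound follows.

The measure on the right is invariant, so it also dominates $\mu_t$ for every $t$. Using $\tau\le1$ and $\int e^{-F}d\theta\le(2\pi/\lambda)^{p/2}$,

$$\mu_t(F\ge F_0+\varepsilon/2)\le d^{4p}\,e^{F_0+1-\varepsilon/(4\tau)}(2\pi/\lambda)^{p/2}\le e^{-d}.$$

Apply this on a time grid of spacing $1/d$. On each grid interval, every coordinate of $B$ moves by at most 1, except with probability $4pe^{-d/2}$. On these events, (7) shows that $\theta$ moves by $O(1/d+\sqrt{\tau p})=O(d^{-0.05})$ within the interval. So it stays in the ball of radius $R$, and $F$ changes by at most $\varepsilon/2$. A union bound over the grid completes the proof. ∎

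Define the leave-one-out leverages and the set on which they are small:

$$\rho_j=v_j^\top(Q-v_jv_j^\top)^{-1}v_j,\qquad\mathcal G=\{V:\ \text{every }\rho_j\text{ is defined and at most }d^{-1/2}\}.$$

**Lemma A.3.** *For almost every $\theta$ with $V\in\mathcal G$, there is an $m\times m$ matrix $A$ such that*

$$\nabla_VF=AV+H,\qquad\|H\|\lesssim d^{-1/4},\qquad\max_j\|H_j\|\lesssim d^{-1/2}, \tag{8}$$

*where $H_j$ is the $j$th column of $H$. Moreover, the hypotheses of Lemma A.1 hold with $M_j=M$, $e_1\lesssim d^{-2}$, $e_2\lesssim d^{-1/4}+N^{-C}$ and $e_3=N^2$.*

*Proof.* Fix $V\in\mathcal G$, $\psi$ and $y$. Write $\|a\|_*^2=a^\top Q^{-1}a$. Then $\|v_j\|_*^2\le d^{-1/2}$ and $\sum_j\|v_j\|_*^2=m$. Set

$$G(h)=\mathbb E\big[\nabla_h\Lambda(h+Vz,\psi,y)\mid y\big],$$

and define $G_j$ in the same way with the term $z_jv_j$ omitted.

*Smooth approximation.* On the interval given by (A1), let $\beta_i$ be the appropriate translate of the density $\frac{8N}3\cos^4(\pi N\zeta)\mathbf 1\{|\zeta|\le\frac1{2N}\}$. It is $C^2$, and both $\int(\beta_i')^2/\beta_i$ and $\int|\beta_i''|$ are $O(1)$. The law of $z_i$ dominates $q\beta_i$, where $q=3/(8N^2)$. So we may generate $z_i$ from $\beta_i$ with probability $q$, and from a residual law otherwise.

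Let $\mathcal I$ be the set of indices generated from their $\beta_i$, excluding $j$ when treating $G_j$. Let $Q_{\mathcal I}=\sum_{i\in\mathcal I}v_iv_i^\top$.

The matrix Chernoff bound (Tropp, 2012) states that independent $m\times m$ matrices $0\preceq X_i\preceq\alpha I$ with $\sum\mathbb EX_i\succeq aI$ satisfy $\sum X_i\succeq\frac a2I$, except with probability $me^{-a/(8\alpha)}$. Apply it to $Q^{-1/2}Q_{\mathcal I}Q^{-1/2}$, with $a=q/2$ and $\alpha=d^{-1/2}$. It gives $Q_{\mathcal I}\succeq\frac q4Q$, except with probability $d^{-2}$.

Define $\tilde G$ and $\tilde G_j$ by restricting the expectations to this event. They differ from $G$ and $G_j$ by $O(d^{-2})$, uniformly in $h$.

Condition on such a set $\mathcal I$ and on the coordinates outside it. Translating $h$ by $a$ has the same effect as translating $z_{\mathcal I}$ by $\xi=V_{\mathcal I}^\top Q_{\mathcal I}^{-1}a$, and $\|\xi\|^2\le\frac4q\|a\|_*^2$. We may therefore put derivatives in $h$ on the product density $\beta=\prod_{i\in\mathcal I}\beta_i$. The scores $S_i=\beta_i'/\beta_i$ are independent and centered, and

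$$\frac{\partial_\xi\beta}\beta=\sum_i\xi_iS_i,\qquad\frac{\partial_\xi^2\beta}\beta=\Big(\sum_i\xi_iS_i\Big)^2+\sum_i\xi_i^2\Big(\frac{\beta_i''}{\beta_i}-S_i^2\Big).$$

Hence $\|\partial_\xi\beta\|_{L^1}\lesssim\|\xi\|$ and $\|\partial^2_\xi\beta\|_{L^1}\lesssim\|\xi\|^2$. It follows that $\tilde G$ is $C^2$, with

$$\|\partial_a\tilde G\|\lesssim\|a\|_*,\qquad\|\partial_a^2\tilde G\|\lesssim\|a\|_*^2. \tag{9}$$

The same holds for each $\tilde G_j$.

*Approximate Stein identity.* Put $\eta_j=\|v_j\|_*^2+d^{-2}$. By (9), for $|\zeta|\le N+1$,

$$G_j(h+\zeta v_j)=\tilde G_j(h)+\zeta\,\partial_{v_j}\tilde G_j(h)+O(\eta_j).$$

Averaging over $z_j$ given $y$, we obtain

$$\begin{aligned}\mathbb E[z_jG_j(h+z_jv_j)\mid y]&=\sigma_y^2\,\partial_{v_j}\tilde G_j(h)+O(\eta_j),\\ G(h+v_j)-G(h)&=\partial_{v_j}\tilde G_j(h)+O(\eta_j).\end{aligned}$$

By (9) again, $G(h+v_j)-G(h)=\partial_{v_j}\tilde G(h)+O(\eta_j)$. So $\tilde G_j$ may be replaced by $\tilde G$ in the first line.

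Let $J=J(s,y)$ be the Jacobian of $\tilde G$ at $h=Us$. Averaging over $(s,y)$ gives

$$\nabla_{v_j}F=Av_j+O(\eta_j),\qquad A=\lambda I+\mathbb E[\sigma_y^2J].$$

Since $\eta_j\lesssim d^{-1/2}$ and $\sum_j\eta_j\lesssim1$, this proves (8).

*Hypotheses of Lemma A.1.* Take $Z=\lambda U+\mathbb E[\tilde G(Us)s^\top]$, so that $e_1\lesssim d^{-2}$. Here $\Gamma_VZ=QZM$, and

$$\begin{aligned}\operatorname{div}_U(QZM)&=\lambda\operatorname{tr}M\,\|V\|^2+\mathbb E[(s^\top Ms)\operatorname{tr}(QJ)],\\ \langle V,\nabla_VF\rangle&=\lambda\|V\|^2+\mathbb E[\sigma_y^2\operatorname{tr}(QJ)]+\langle V,H\rangle .\end{aligned}$$

By (9), $|\operatorname{tr}(QJ)|\lesssim\sum_j\|v_j\|\|v_j\|_*\le\sqrt m\,\|V\|$. Subtracting the two lines gives the bound on $e_2$. The bound on $e_3$ follows from (7). ∎

**Lemma A.4.** *With probability at least $1-2/d$, we have $V_t\in\mathcal G$ for all $t\le T$.*

*Proof.* Let $a=\operatorname{tr}Q^{-1}$, and define $\chi_0=d^{-1/4}a$ and $\chi_j=d^{1/2}\rho_j$ for $1\le j\le d$. By (A3), all of these are at most $\frac12$ on the support of $\mu_0$. Stop the process at the first time $t_*$ when some $\chi_j$ reaches 1 or $\|\theta\|$ reaches $R$.

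Let $\mathcal A=-\langle\nabla F,\nabla\rangle+\tau\Delta$ be the generator. We claim that before $t_*$, for $0\le j\le d$,

$$\mathcal A\chi_j\le-d^{1/3}\tau\|\nabla\chi_j\|^2\qquad\text{whenever }\chi_j\ge\tfrac12. \tag{10}$$

We need one formula. For $X\in\mathbb R^{m\times n}$ with $S=XX^\top$ invertible,

$$\Delta_X(S^{-1})=2\operatorname{tr}(S^{-1})\,S^{-1}-2(n-m-2)\,S^{-2}. \tag{11}$$

To verify it, let $E$ range over the matrix units and put $S_E=EX^\top+XE^\top$. Then $\partial_E^2S^{-1}=2S^{-1}(S_ES^{-1}S_E-EE^\top)S^{-1}$. Summing over $E$ and using

$$\sum_EEE^\top=nI,\qquad\sum_ES_ES^{-1}S_E=(m+2)I+\operatorname{tr}(S^{-1})\,S$$

gives (11).

*Case 1: $j=0$.* We have $\|\nabla a\|^2=4\operatorname{tr}Q^{-3}\le4a^3$. By (11) and $\operatorname{tr}Q^{-2}\ge a^2/m$, we have $\Delta a\le-da^2/m$. Recall that $\tau d=d^{-0.1}$. For $a\ge d^{1/4}/2$, (7) gives

$$\mathcal Aa\le O(a^{3/2})-\frac{\tau d}ma^2\le-\frac{\tau d}{2m}a^2 .$$

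Since $a\le d^{1/4}$, it follows that $\mathcal A\chi_0\le-\frac d{8m}\tau\|\nabla\chi_0\|^2$. This implies (10).

*Case 2: $j\ge1$.* Let $X$ be $V$ with column $j$ deleted, and put $S=XX^\top$ and $w=S^{-1}v_j$. Then

$$\nabla_{v_j}\rho_j=2w,\qquad\nabla_X\rho_j=-2ww^\top X,\qquad\|X^\top w\|^2=\rho_j .$$

In particular, $\|\nabla\rho_j\|^2\le8\|w\|^2$. Since $Q\preceq(1+\rho_j)S\preceq2S$, formula (11) gives

$$\Delta\rho_j=2(1+\rho_j)\operatorname{tr}S^{-1}-2(d-m-3)\|w\|^2\le8d^{1/4}-d\|w\|^2 .$$

Multiplying $V$ on the left by an invertible matrix does not change $\rho_j$. Hence $\langle\nabla\rho_j,AV\rangle=0$, and only the remainder in (8) contributes:

$$|\langle\nabla\rho_j,\nabla F\rangle|\le2\|w\|\big(\|H_j\|+\sqrt{\rho_j}\,\|H\|\big)\lesssim d^{-1/2}\|w\| .$$

If $\chi_j\ge\frac12$, then $\|w\|^2\ge\rho_j/R^2\ge d^{-1/2}/(2R^2)$. Therefore

$$\mathcal A\rho_j\le O(d^{-1/2}\|w\|)+8d^{-0.85}-d^{-0.1}\|w\|^2\le-\frac{\tau d}2\|w\|^2 .$$

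Thus $\mathcal A\chi_j\le-\frac{\sqrt d}{16}\tau\|\nabla\chi_j\|^2$, which implies (10).

*Exit probability.* Put $\omega=d^{1/3}$. By (10), $\mathcal Ae^{\omega\chi_j}\le0$ where $\chi_j\ge\frac12$. Elsewhere, the derivative formulas above give $\mathcal Ae^{\omega\chi_j}\le d^{10}e^{\omega/2}$. Itô's formula, applied up to time $T\wedge t_*$, yields

$$\Pr\big(t_*\le T,\ \chi_j(\theta_{t_*})=1\big)\le e^{-\omega/2}(1+d^{10}T).$$

Sum over $j$, and use Lemma A.2 to exclude $\|\theta_{t_*}\|=R$. ∎

**Proof of Theorem 4.2.** Apply (4) to $\mu_t$, with the constants of Lemma A.3, and average over $t\in[0,T]$. By (2) and Lemmas A.2 and A.4,

$$\frac1T\int_0^T\Pr(\|V_t\|\ge\varepsilon)\,dt\lesssim\tau d+\frac{d^{1.1}}T+\frac{d^{-4}}\tau+d^{-1/4}+N^{-C}+\frac1d\lesssim d^{-0.1}+N^{-C}.$$

For large $C$, this is at most $1/(2N)$. Lemma A.2 gives the bound on $F$. Its failure probability and that of the initial coupling add at most $3/d$. ∎

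**Finite samples.** Let $\hat L$ be the empirical loss. Compare the population and empirical processes, both stopped at $\|\theta\|=R$. The population process is independent of the sample, and a single-sample gradient has squared norm $O(d)$. By Girsanov's theorem, the relative entropy of the population path law with respect to the empirical one, averaged over the sample, is

$$\frac1{4\tau}\,\mathbb E\int\|\nabla L(\theta_t)-\nabla\hat L(\theta_t)\|^2dt\lesssim\frac{Td}{\tau n}\le d^{-0.9}.$$

Pinsker's inequality transfers the conclusion, together with the event that the process is not stopped. ∎

### A.3 Gaussian features

**Proof of Theorem 4.3.** First suppose that $\Lambda$ is smooth, with derivatives of polynomial growth. Let $M_j$ attain $c_j$. Gaussian integration by parts gives

$$\langle v_j,\nabla_{v_j}L\rangle=\mathbb E[\sigma_{j,y}^2\,v_j^\top\nabla_h^2\Lambda\,v_j]=\mathbb E[(s^\top M_js)\,v_j^\top\nabla_h^2\Lambda\,v_j]=\operatorname{div}_U(v_jv_j^\top\nabla_UL\,M_j).$$

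Also, $\operatorname{div}_U(v_jv_j^\top UM_j)=c_j\|v_j\|^2$. Summing over $j$ proves (3). So Lemma A.1 applies with $Z=\nabla_UF$, with $\mathcal G$ the whole space, and with $e_1=e_2=e_3=0$.

For general $\Lambda$, convolve it with a smooth compactly supported kernel. The resulting objectives converge locally uniformly to $F$. For $\varphi\in C_c^\infty$, inequality (4) depends only on the values of $e^{-F/\tau}$ on the support of $\varphi$, because the normalizing constant cancels. It therefore passes to the limit, and extends to $H^1(\nu)$ by density. Apply it to $\mu_t$, average over $t$, and use (2).

For the last assertion, let $\nu_0=\mathcal N(0,\frac\tau\lambda I)$. Since $L\ge0$,

$$\mathrm{KL}(\mu_0\|\nu)\le\mathrm{KL}(\mu_0\|\nu_0)+\mathbb EL(\theta_0)/\tau .$$

The formula for the relative entropy of Gaussians bounds the first term by $\lambda\,\mathbb E\|\theta_0\|^2/(2\tau)$. ∎

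**Proof of Proposition 4.4.** Choose a compactly supported Lipschitz function $\chi$ on $[0,\infty)$ with a unique maximum $\chi(\sigma_+)=1$ and a unique minimum $\chi(\sigma_-)=-1$. Take $m=d$, $g(h)=\chi(\|h\|)$ and $\lambda=d^{-1/4}$.

The loss is always at least $L_*=\log(1+e^{-1})$. The point $U=0$, $V=I/\sqrt d$ has $F\le L_*+\lambda/2+O(d^{-1/2})$.

Suppose that minimizers with $V=0$ exist for infinitely many $d$. Along this sequence, $L\to L_*$ and $\operatorname{tr}(U^\top U)\le1+o(1)$. Let $M$ be a subsequential limit of $U^\top U$. By bounded convergence, $\sqrt{s^\top Ms}=\sigma_y$ almost surely. Since $\operatorname{tr}M\le1$, this contradicts $c>1$. ∎

### A.4 Noiseless regime

**Proof of Theorem 4.5.** The data are bounded, so $F$ is analytic. The trajectory satisfies $\|\theta_t\|^2\le2F(\theta_0)/\lambda$, and bounded trajectories of analytic gradient flows converge to critical points (Łojasiewicz, 1984).

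For a $C^1$ map with everywhere invertible derivative, the points whose orbits converge to a fixed point with an eigenvalue of modulus above 1 form a null set (Lee et al., 2019). Applied to the time-one map of the flow, this shows that for almost every $\theta_0$ the limit satisfies $\nabla^2F\succeq0$.

At the limit, fix $j$ and write $v=v_j$ and $h=Us+Vz$. Decompose $M_j=\sum_ia_ia_i^\top$. Summing the second derivatives of $F$ in the $U$-directions $va_i^\top$ gives

$$\mathbb E[\sigma_{j,y}^2\,\partial_v^2\Lambda(h)]+\lambda c_j\|v\|^2\ge0 .$$

Stationarity in $v_j$ gives

$$\mathbb E[z_j\,\partial_v\Lambda(h)]+\lambda\|v\|^2=0 .$$

Expand $\partial_v\Lambda$ about $h-z_jv$, which is independent of $z_j$ given $y$. This shows that the two expectations differ by at most $\frac32Kz_{\max}^3\|v\|^3$. Hence

$$\kappa\lambda\|v\|^2\le\tfrac32Kz_{\max}^3\|v\|^3 .$$

So each nonzero column has norm at least $2\kappa\lambda/(3Kz_{\max}^3)$. The count follows from $\|V\|^2\le2F(\theta_0)/\lambda$. ∎

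### A.5 ReLU networks

**Proof of Corollary 5.1.** Here asymptotic notation refers to $m\to\infty$, and constants may depend on $D$, $\varepsilon$ and the fixed data bounds. We show that the loss becomes small by time 1, following the near-convexity argument of Cao and Gu (2019). Lemma A.2 and Theorem 4.2 then control the rest of training.

*Initialization.* Regard the head as a function $g(\xi)$ of $\xi=(h,\psi)$, and let $\xi_0=(b_0,\psi_0)$. This is the network of Cao and Gu, with their initialization, evaluated at the scalar input 1. Their Lemma 4.1, with radius $\omega=m^{-2/5}$, states that with probability $1-o(1)$, all $\xi,\xi'$ within $\omega$ of $\xi_0$ satisfy

$$|g(\xi')-g(\xi)-\langle\nabla g(\xi),\xi'-\xi\rangle|=O\big(\omega^{4/3}\sqrt{m\log m}\big)=o(1). \tag{12}$$

With probability at least $1-\varepsilon/2$, the following also hold.

- The quantities $|g(\xi_0)|$, $\|b_0\|$, $\|w_0\|$ and the operator norms of the initial $W_l$ are $O(1)$.
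- We have $\|\theta_0\|^2=O(m)$ and $\|(u_0,V_0)\|=O(m^{-1/2})$.
- We have $\|\nabla_hg(\xi_0)\|^2\ge m/4$.

The first two are standard Gaussian bounds. For the third, randomizing the signs of the neurons shows that the ReLU gates may be replaced by independent fair coins (Hanin and Nica, 2020). Hence $\|\nabla_hg(\xi_0)\|^2/m\to\frac12$ in probability.

*A nearby point of small loss.* Define $\theta^*$ by $b=b_0$, $\psi=\psi_0$, $V=0$ and

$$u=\alpha\,\nabla_hg(\xi_0)/\|\nabla_hg(\xi_0)\|^2 .$$

By (12), $f_{\theta^*}(x)=g(\xi_0)+\alpha x_1+o(1)$. Choose the constant $\alpha$ so that $L(\theta^*)\le\varepsilon/4$. Choose $r=\Theta(m^{-1/2})$ with $\|\theta_0-\theta^*\|\le r$.

Let $\|\theta-\theta^*\|\le2r$. By Chebyshev's inequality, $(Us+Vz,\psi)$ is within $\omega$ of $\xi_0$, except with probability $O(m^{-1/5})$ over the input. The head is $O(\sqrt m)$-Lipschitz in $h$ and $O(\sqrt m\,\|h\|)$-Lipschitz in $\psi$. So $f_\theta(x)$ and $\langle\nabla_\theta f_\theta(x),\theta-\theta^*\rangle$ have second moments $O(1)$, and the exceptional inputs contribute $o(1)$ by Cauchy–Schwarz. Now (12) and convexity of the logistic loss give, for almost every such $\theta$,

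$$\langle\nabla L(\theta),\theta-\theta^*\rangle\ge L(\theta)-L(\theta^*)-o(1).$$

*Reaching small loss.* While $\|\theta_t-\theta^*\|\le2r$ and $L(\theta_t)\ge\varepsilon/2$, the drift of $\|\theta_t-\theta^*\|^2$ is at most

$$-\varepsilon/2+o(1)+4\lambda r\|\theta_t\|+2\tau p\le-\varepsilon/4 .$$

Its martingale part has quadratic variation $O(\tau r^2)=o(r^4)$ up to time 1. So, with probability $1-o(1)$, we have $\|\theta_t-\theta^*\|^2\le2r^2-\varepsilon t/4$ for all $t\le1$ in this period. The process therefore cannot leave the ball, and it must reach $L\le\varepsilon/2$ before time 1. At that moment $F\le3\varepsilon/4$, because $\lambda\|\theta\|^2=O(1/m)$.

*The rest of training.* Take $N=\lambda^{-10D}$ and $C'=10C$. Since $R=O(\lambda^{-1/2})$, assumption (A2) holds both at $\theta_0$ and at the point just reached, and $\operatorname{Lip}(g_\psi)\le\sqrt m\,R^D=o(N)$. Assumption (A3) holds at $\theta_0$ with probability $1-o(1)$.

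By the strong Markov property, we may apply the initial smoothing step and Lemma A.2 from the point just reached. This keeps $F\le\varepsilon$ until time $T$, with probability $1-o(1)$. Theorem 4.2, applied from $\theta_0$, gives $\|V_t\|\le1/N$ with probability $1-o(1)$. Since $t\ge1$ with probability $1-o(1)$, both conclusions follow. ∎
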